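# ON THE EVALUATION COMPLEXITY OF COMPOSITE MINIMIZATION AND NONLINEAR PROGRAMMING WHEN THE PENALTY FUNCTION MAY BE UNBOUNDED BELOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for nonconvex constrained optimization normally require the objective to be bounded below at infeasible points. We determine the dimension-free evaluation complexity when first derivatives are Lipschitz continuous and the objective is bounded below only on the feasible set. For equality constraints with a uniformly full-rank Jacobian and a feasible start, satisfying the unscaled KKT conditions within $\epsilon$ takes $\Theta(\epsilon^{-3})$ evaluations, against $\Theta(\epsilon^{-2})$ without constraints. With a separate, sufficiently small feasibility tolerance $\delta\ge\epsilon$, the complexity is $\Theta(\delta^{-1}\epsilon^{-2})$. It is attained by a sequential quadratic programming method whose dual regularization has the opposite of the usual sign. Without a constraint qualification, if approximate Fritz John and infeasible critical points are also accepted and the feasibility tolerance is $\epsilon^2$, the complexity is $\Theta(\epsilon^{-4})$ from a feasible start and $\Theta(\epsilon^{-8})$ from an arbitrary one. These results rest on bounds for $f+h\circ c$, where $h$ is closed, convex and minimal at zero. When $h$ depends only on the Euclidean norm, the order $\epsilon^{-2}$ for a subgradient criticality test holds if and only if $h$ is globally Lipschitz. All lower bounds apply to randomized algorithms.

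**Key words.** nonlinear programming, composite optimization, exact penalty methods, unbounded multipliers, evaluation complexity, lower bounds

**AMS subject classifications.** 90C30, 90C26, 90C60, 65K05, 68Q25

## 1. Introduction.

We study the number of problem evaluations needed to find an approximate critical point of

$$\Phi(x):=f(x)+h(c(x)), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have a Lipschitz continuous gradient $g$ and Jacobian $J$, and $h$ is a known convex function. We allow $h$ to grow arbitrarily fast and to take the value $+\infty$. The indicator function of $\{0\}$ gives the nonlinear program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0. \tag{1.2}$$

For unconstrained smooth problems, a Lipschitz gradient and a finite optimal value give the complexity $\Theta(\epsilon^{-2})$ [2]. Cartis, Gould and Toint [3] proved the upper bound $\mathcal O(\epsilon^{-2})$ for (1.1) when $h$ is globally Lipschitz. Applying it to $f+\rho\|c\|$, they obtained the same order for (1.2) when the penalty parameters stay bounded, and $\mathcal O(\epsilon^{-5})$ when only the iterates do.

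Both bounds for (1.2) assume that $f$ is bounded below on all of $\mathbb R^n$. This is singled out as restrictive in [3, section 4], which proposes an "opposite-Huber" penalty of quadratic growth and asks more generally for an $h$ that offsets the decrease of $f$ at infinity. Such an $h$ need not exist. For $f=x_1x_2$ and $c=x_1$, problem (1.2) has optimal value zero, but (1.1) is unbounded below as soon as $h$ is finite at a nonzero point. Thus [3] leaves open whether constrained and unconstrained problems are equally hard under the same hypotheses, namely Lipschitz derivatives and a finite optimal value.

The later analyses known to us keep some further boundedness assumption, on $f$ near the feasible set, on the derivatives, or on the iterates. This is so for the two-phase methods with scaled [4] and unscaled [1] KKT tests, for the ghost-penalty analysis [7], and for recent penalty methods under regularity conditions [9, 16]. The composite bounds of [5] assume a Lipschitz $h$. Lower bounds are available for convex constraints [10] and for nonlinear systems [15], but they do not concern this question.

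We show that constrained problems are harder, even with one constraint whose gradient is bounded away from zero. Let $\sigma$ be either a lower bound on the singular values of $J$, or the tolerance at which a Fritz John or infeasible critical point is accepted. For small $\epsilon\le\sigma$, stationarity tolerance $\epsilon$ and feasibility tolerance $\sigma\epsilon$, we prove the following.

| $f$ bounded below on | starting point | complexity | at $\sigma=\epsilon$ |
|---|---|---|---|
| the feasible set | feasible | $\Theta(\sigma^{-1}\epsilon^{-3})$ | $\Theta(\epsilon^{-4})$ |
| the feasible set | arbitrary | $\Theta(\sigma^{-5}\epsilon^{-3})$ | $\Theta(\epsilon^{-8})$ |
| $\mathbb R^n$ | arbitrary | $\Theta(\sigma^{-4}\epsilon^{-2})$ | $\Theta(\epsilon^{-6})$ |

The extra power of $\epsilon$ has a simple source. A feasible descent path of slope $\epsilon$ can have length $1/\epsilon$, and the component of $g$ normal to the feasible set can grow linearly along it. The multiplier then reaches the order $1/\epsilon$, and so does the curvature of the Lagrangian.

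An algorithm can limit this growth by leaving the feasible set on the side where $f$ *increases*, whereas penalty methods leave it on the other side. For regular problems with a feasible start and feasibility tolerance $\delta\in[\sigma\epsilon,\sigma^2]$, this gives the optimal order $\delta^{-1}\epsilon^{-2}$. Finding an approximate KKT point on the penalty side still costs $\Omega(\sigma^{-1}\epsilon^{-3})$ evaluations.

For (1.1), the role of the multiplier is played by the largest slope of $h$ up to a level of order $\epsilon^{-2}$. We prove the resulting upper bound for every closed convex $h\ge0$ with $h(0)=0$, and a matching lower bound for every such function of the Euclidean norm. For example, $h=\|\cdot\|^\alpha$ has complexity $\Theta(\epsilon^{-4+2/\alpha})$ for the criticality test (2.1) below with $\delta=\epsilon^2$.

Sections 2.1 and 2.2 analyze two algorithms for (1.1), and section 2.3 proves the lower bound. Section 3.1 treats regular nonlinear programs, and section 3.2 removes the constraint qualification. Section 4 discusses the scope of the results.

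## 2. Function-evaluation complexity for composite minimization with a general convex outer function.

All norms are Euclidean or spectral, and $x_0$ is the starting point. Throughout the paper we assume

**AF.1** $f$ and $c$ are continuously differentiable, and $g$ and $J$ are Lipschitz continuous on $\mathbb R^n$ with constant $1$;

**AF.2** $\|g(x_0)\|\le1$, $\|J(x_0)\|\le1$ and $\|c(x_0)\|\le1$.

The unit constants are a normalization, obtained by dividing $f$ and $c$ by a constant and rescaling $h$ and the tolerances. In this section we also assume

**AH.1** $h:\mathbb R^m\to[0,\infty]$ is closed and convex, and $h(0)=0$;

**AH.2** $h(c(x_0))\le1$ and $\Phi(x_0)-\inf\Phi\le1$;

**AJ.1** $\|J(x)^Ty\|\ge\sigma\|y\|$ for all $x$ and $y$, where $\sigma\in[0,1]$.

The last assumption is void when $\sigma=0$, and we then read $1/\sigma=\infty$.

We call $x$ an *$(\epsilon,\delta)$-critical point* if there are $u$ and $y$ with

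$$y\in\partial h(u),\qquad \|g(x)+J(x)^Ty\|\le\epsilon,\qquad \|c(x)-u\|\le\delta. \tag{2.1}$$

The growth of $h$ will enter through

$$\Lambda(t):=\sup\{\|y\|:\ y\in\partial h(u),\ h(u)\le t,\ \|u\|\le t\}\in[0,\infty]. \tag{2.2}$$

An evaluation returns $f$, $c$, $g$ and $J$ at one point, and other computations are not counted. The *complexity* of a class is the least $N$ such that, in every dimension, some possibly randomized algorithm solves each instance with probability at least $1/2$ using at most $N$ evaluations. Our algorithms are deterministic. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute unless a particular $h$ has been fixed.

We use standard facts on conjugates, infimal convolution and Moreau envelopes [12]. We also use the classical covering property (see, e.g., [11]): if AJ.1 holds with $\sigma>0$, then for all $x$ and $u$ there is $x'$ with

$$c(x')=u\quad\text{and}\quad\|x'-x\|\le\|u-c(x)\|/\sigma. \tag{2.3}$$

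Indeed, one may take $x'=z(1)$, where $\dot z=J(z)^\dagger(u-c(x))$ and $z(0)=x$.

### 2.1. An exact penalty approach.

Our first method is the quadratic regularization, or prox-linear, iteration of [3, 5] with a fixed weight. It is applied to $\hat\Phi=f+\hat h\circ c$, where $\hat h$ is convex and $\rho$-Lipschitz. Since $\hat\Phi$ may be unbounded below, we limit the length of the path of iterates. Comparing length with decrease is the idea behind Ekeland's principle [6].

> **Algorithm 2.1: Quadratic regularization with a length limit.**
>
> **Step 0: Initialization.** Given $\hat h$, $\rho\ge1$, $x_0$, $\epsilon\in(0,1]$ and $D>0$, set $k=0$.
>
> **Step 1: Step calculation.** Let $s_k$ minimize
> $$m_k(s)=f(x_k)+g(x_k)^Ts+\hat h(c(x_k)+J(x_k)s)+\rho\|s\|^2.$$
>
> **Step 2: Normal stop.** If $\|s_k\|\le\epsilon/(4\rho)$, return $x_k+s_k$.
>
> **Step 3: Forced stop.** If $\sum_{j\le k}\|s_j\|\ge D$, return the point of $[x_k,x_k+s_k]$ at which the path has length $D$. Otherwise set $x_{k+1}=x_k+s_k$, increase $k$ by one and go to Step 1.

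LEMMA 2.1. *Let AF.1 hold. Algorithm 2.1 takes at most $4\rho D/\epsilon+1$ evaluations and returns a point $x$ with $\|x-x_0\|\le D+\epsilon/4$ and $\hat\Phi(x)\le\hat\Phi(x_0)$. After a forced stop,*

$$\hat\Phi(x)\le\hat\Phi(x_0)-\epsilon D/4. \tag{2.4}$$

*After a normal stop, there are $w$ and $y$ with*

$$y\in\partial\hat h(w),\qquad\|g(x)+J(x)^Ty\|\le\epsilon,\qquad\|c(x)-w\|\le\epsilon^2/(32\rho^2). \tag{2.5}$$

*Proof.* All steps before the last are longer than $\epsilon/(4\rho)$, and their total length is less than $D$. This gives the bounds on the evaluations and on $\|x-x_0\|$.

Since $(1+\rho)/2\le\rho$, AF.1 implies $\hat\Phi(x_k+s)\le m_k(s)$. Strong convexity gives $m_k(s_k)\le m_k(0)-\rho\|s_k\|^2$. Hence, by convexity of $m_k$,

$$\hat\Phi(x_k+\alpha s_k)\le\hat\Phi(x_k)-\alpha\rho\|s_k\|^2\quad\text{for }\alpha\in[0,1].$$

Unless Step 2 stops the algorithm, this decrease is at least $\epsilon/4$ times the distance $\alpha\|s_k\|$. Summation proves (2.4).

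At a normal stop, put $w=c(x_k)+J(x_k)s_k$. Some $y\in\partial\hat h(w)$ satisfies $g(x_k)+J(x_k)^Ty=-2\rho s_k$. As $\|y\|\le\rho$, we have $\|g(x)+J(x)^Ty\|\le(3\rho+1)\|s_k\|\le\epsilon$. Finally, $\|c(x)-w\|\le\|s_k\|^2/2$. □

We take $\hat h$ to be the Lipschitz regularization

$$h_\rho(w):=\min_u\{h(u)+\rho\|w-u\|\}, \tag{2.6}$$

which is $\rho\|w\|$ for problem (1.2). If $u$ attains this minimum, then

$$\emptyset\ne\partial h_\rho(w)\subseteq\partial h(u),\quad\text{and every }y\in\partial h_\rho(w)\text{ has norm }\rho\text{ if }u\ne w. \tag{2.7}$$

THEOREM 2.2. *Let AF.1, AF.2, AH.1, AH.2 and AJ.1 hold, let $\epsilon\in(0,1]$, and suppose that*

$$\rho:=1+\min\{\Lambda(900\epsilon^{-2}),\ 30/(\sigma\epsilon)\} \tag{2.8}$$

*is finite. Then Algorithm 2.1, with $\hat h=h_\rho$ and $D=8/\epsilon$, returns an $(\epsilon,\epsilon^2/\rho^2)$-critical point of $\Phi$ in at most $33\rho\epsilon^{-2}$ evaluations.*

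*Proof.* The evaluation bound follows from Lemma 2.1. Let $x$ be the output and $r=9/\epsilon$, so that $\|x-x_0\|\le r$ and $\|g(x)\|\le1+r$. Let $w$ be as in (2.5) after a normal stop, and let $w=c(x)$ after a forced stop. In the latter case, (2.4) and $h_\rho\le h$ give

$$\hat\Phi(x)\le\Phi(x_0)-2<\inf\Phi. \tag{2.9}$$

By Taylor's theorem and $\hat\Phi(x)\le\hat\Phi(x_0)$, both $\|c(x)\|$ and $h_\rho(c(x))$ are at most $1+r+r^2/2$. Thus $\|w\|\le r^2$ and $h_\rho(w)\le r^2$. A minimizer $u$ in (2.6) therefore satisfies

$$h(u)\le r^2,\qquad\rho\|w-u\|\le r^2,\qquad\|u\|\le2r^2.$$

Suppose first that $\rho>\Lambda(900\epsilon^{-2})$. Then (2.7) forces $u=w$. A forced stop would give $\hat\Phi(x)=\Phi(x)$, contrary to (2.9). So the stop is normal, and (2.5) and (2.7) give (2.1).

Otherwise $\rho\sigma>3r$. After a forced stop, (2.3) provides $x'$ with $c(x')=u$ and $d:=\|x'-x\|\le\|w-u\|/\sigma\le r/3$. Then

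$$f(x')\le f(x)+(1+r+d/2)d\le f(x)+\rho\|w-u\|.$$

So $\Phi(x')\le\hat\Phi(x)$, again contrary to (2.9). The stop is thus normal, and $\sigma\|y\|\le\|g(x)\|+\epsilon<\rho\sigma$. By (2.7), $u=w$ and $y\in\partial h(w)$. □

### 2.2. An approach with reversed dual regularization.

We now suppose that $0<\delta\le\sigma^2$, and use the tolerance $\delta$ to keep the multipliers of order $1/\delta$. Set

$$\kappa=\frac1{50},\qquad M=\frac{100}{\kappa^4\delta},\qquad\mu=\frac{\kappa^2\delta}{M},$$

where no attempt has been made to optimize the constants. By AJ.1,

$$\sqrt{\mu M}\,\|\eta\|\le\kappa\sigma\|\eta\|\le\kappa\|J(x)^T\eta\|\quad\text{for all }x,\eta. \tag{2.10}$$

With $h^*$ the conjugate of $h$, let $\mathcal L(x,y)=f(x)+y^Tc(x)-h^*(y)$ and

$$Q(x,y)=\mathcal L(x,y)-\frac{\|g(x)+J(x)^Ty\|^2}{2M}+\frac\mu2\|y\|^2,\qquad P(x)=\max_yQ(x,y). \tag{2.11}$$

By (2.10), $Q(x,\cdot)$ is strongly concave. For $\mu=0$, $P$ is the optimal value of the prox-linear subproblem, a merit function related to Fletcher's augmented Lagrangian [8] and to the forward-backward envelope [13]. The last term in $Q$ has the opposite sign to that used in quadratic penalty and stabilized SQP methods [14]. It makes $P$ large where the multiplier is large.

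> **Algorithm 2.2: Reversed dual regularization.**
>
> **Step 0: Initialization.** Given $x_0$, $\epsilon$ and $\delta$, set $k=0$.
>
> **Step 1: Step calculation.** Let $y_k$ maximize $Q(x_k,\cdot)$. Set
> $$s_k=-\big(g(x_k)+J(x_k)^Ty_k\big)/M,\qquad x_{k+1}=x_k+s_k.$$
>
> **Step 2: Termination.** If $M\|s_k\|\le\epsilon/2$, return $x_{k+1}$. Otherwise increase $k$ by one and go to Step 1.

The optimality condition for $y_k$ reads

$$y_k\in\partial h(u_k),\quad\text{where}\quad u_k:=c(x_k)+J(x_k)s_k+\mu y_k. \tag{2.12}$$

For problem (1.2), $u_k=0$ and Step 1 solves one linear system. Let $W_k=M\|s_k\|^2+\mu\|y_k\|^2$.

LEMMA 2.3. *Let AF.1, AH.1 and AJ.1 hold, and let $0<\delta\le\sigma^2$. If $W_k\le100$, then*

$$P(x_k)\ge\inf\Phi+\tfrac14W_k,\qquad P(x_{k+1})\le P(x_k)-\tfrac13M\|s_k\|^2,\qquad W_{k+1}\le12W_k, \tag{2.13}$$

*and $x_{k+1}$ is $(2M\|s_k\|,\delta)$-critical.*

*Proof.* We drop the index $k$ and mark quantities at $x_{k+1}$ by $+$. The bound on $W$ gives $\|y\|\le\kappa M$ and $\|s\|^2\le\kappa^4\delta$. Hence $\nabla_x\mathcal L(\cdot,y)$ is $2\kappa M$-Lipschitz, and

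$$g^++(J^+)^Ty=-M(s+e),\quad\|e\|\le2\kappa\|s\|,$$
$$c^+-u=r-\mu y,\quad\|r\|\le\tfrac12\|s\|^2\le\kappa\sigma\|s\|.$$

Since $\|r\|+\mu\|y\|\le\delta$, these relations and (2.12) prove the last assertion.

By (2.3) there is $x'=x^++d$ with $c(x')=u$ and $\sigma\|d\|\le\|r\|+\mu\|y\|$. By (2.10), $\sqrt M\|d\|\le2\kappa\sqrt W$. As $y\in\partial h(u)$, we have $\Phi(x')=\mathcal L(x',y)$, and so

$$\begin{aligned}\inf\Phi&\le\mathcal L(x,y)-Ms^T(s+d)+\kappa M\|s+d\|^2\\&\le P(x)-\tfrac12W+2\kappa W+\kappa(1+2\kappa)^2W\le P(x)-\tfrac14W.\end{aligned}$$

This is the first inequality in (2.13).

Next, $\mathcal L(x^+,y)\le\mathcal L(x,y)-(1-\kappa)M\|s\|^2$ and $\|s+e\|^2\ge(1-4\kappa)\|s\|^2$. Therefore

$$Q(x^+,y)\le P(x)-(1-3\kappa)M\|s\|^2. \tag{2.14}$$

Put $\eta=y^+-y$ and $a=\|(J^+)^T\eta\|$. Using $h^*(y^+)\ge h^*(y)+u^T\eta$ and (2.10), we obtain

$$\begin{aligned}0\le P(x^+)-Q(x^+,y)&\le\eta^Tr+(s+e)^T(J^+)^T\eta-\frac{1-\kappa^2}{2M}a^2\\&\le(1+3\kappa)\|s\|a-\frac{1-\kappa^2}{2M}a^2.\end{aligned} \tag{2.15}$$

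The last expression is at most $0.57M\|s\|^2$, whatever the value of $a$. With (2.14), this proves the second inequality.

Finally, (2.15) implies $a\le2.2M\|s\|$. Hence $\|s^+\|\le\|s+e\|+a/M\le3.24\|s\|$ and, by (2.10), $\sqrt\mu\|y^+\|\le\sqrt\mu\|y\|+0.05\sqrt M\|s\|$. The third inequality follows. □

THEOREM 2.4. *Let AF.1, AF.2, AH.1, AH.2 and AJ.1 hold, with $\epsilon\in(0,1]$ and $0<\delta\le\sigma^2$. Then Algorithm 2.2 returns an $(\epsilon,\delta)$-critical point in $\mathcal O(\delta^{-1}\epsilon^{-2})$ evaluations.*

*Proof.* By (2.10) and AF.2, $\mu\|y_0\|^2\le2\kappa^2(M\|s_0\|^2+1/M)$. Since $\mathcal L(x_0,y_0)\le\Phi(x_0)$ and $h^*(0)=0$,

$$\Phi(x_0)-1-\frac1{2M}\le Q(x_0,0)\le P(x_0)\le\Phi(x_0)-\Big(\frac12-\kappa^2\Big)M\|s_0\|^2+\frac{\kappa^2}M.$$

It follows that $W_0\le3$ and $P(x_0)\le\inf\Phi+2$.

If $W_k\le100$ and $P(x_k)\le P(x_0)$, then (2.13) gives in turn $W_k\le8$, $P(x_{k+1})\le P(x_0)$ and $W_{k+1}\le96$. So Lemma 2.3 applies at every iteration. Each iteration but the last decreases $P$ by at least $\epsilon^2/(12M)$, and $P(x_k)\ge\inf\Phi$ throughout. There are thus at most $24M\epsilon^{-2}+1$ iterations, and Lemma 2.3 shows that the output is $(\epsilon,\delta)$-critical. □

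### 2.3. A matching lower bound.

We use the smooth chain function $F:\mathbb R^T\to\mathbb R$ of Carmon, Duchi, Hinder and Sidford [2], which has the following properties.

(a) $|F|\le12T$, $\|\nabla F\|\le23\sqrt T$ and $\|\nabla F(0)\|\le2$, and $\nabla F$ is Lipschitz with an absolute constant.

(b) If $|\xi_T|<1$, then $|\xi_j|<1$ and $|\partial_jF(\xi)|>1$ for some $j$.

(c) If $|\xi_j|<1/2$ for all $j\ge k$, then $F(\xi')=F(\xi'_1,\dots,\xi'_k,0,\dots,0)$ for all $\xi'$ near $\xi$.

The next lemma adapts the random rotation argument of [2] so that the hidden function stays bounded. Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $\zeta'\le2$.

LEMMA 2.5. *Let $T\ge1$ be an integer, $\gamma>0$ and $Z\ge1$. In some dimension $d$ there are a fixed function $q\ge0$, vanishing near $0$, and a random function $\varphi$ with the following properties. Their gradients are Lipschitz with an absolute constant, $|\varphi|\le12\gamma^2T$, $\|\nabla\varphi(0)\|\le2\gamma$, and $\varphi(0)$ is not random. Any algorithm that makes fewer than $T$ evaluations of $\varphi$ and $\nabla\varphi$ outputs, with probability at least $2/3$, a point $z$ such that*

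$$\|\nabla q(z)+a\nabla\varphi(z)\|>Z\gamma/4\quad\text{for all }a\in[Z/2,2Z]. \tag{2.16}$$

*Proof.* Let $U$ have uniformly random orthonormal columns $u_1,\dots,u_T\in\mathbb R^d$, and set

$$\varphi(z)=\gamma^2F(U^Tz/\gamma)\big(1-\zeta(\|z\|/r-2)\big),\qquad q(z)=\tfrac12(\|z\|-r)_+^2.$$

Take $r>50Z\gamma\sqrt T$ so large that $\|\nabla\varphi\|\le24\gamma\sqrt T$ and the cutoff adds at most one to the Lipschitz constant of the gradient. The stated bounds follow from (a).

We claim that (2.16) holds if $\|z\|\ge2r$ or $|u_T^Tz|<\gamma$. Fix $a$. If $\|\nabla q(z)\|>25a\gamma\sqrt T$, the inequality is immediate, and this covers $\|z\|\ge2r$. Otherwise (b) gives $j$ with $|u_j^Tz|<\gamma$ and $|u_j^T\nabla\varphi(z)|>\gamma$. Since $\nabla q(z)$ is parallel to $z$ and vanishes for $\|z\|\le r$, we have $|u_j^T\nabla q(z)|\le25a\gamma^2\sqrt T/r<a\gamma/2$. The claim follows.

Now answer the $k$th query $z^k$ using the function $\varphi_k$ obtained by replacing $u_{k+1},\dots,u_T$ by zero, and regard the output as $z^T$. Then $z^k$ depends only on $u_1,\dots,u_{k-1}$ and the algorithm's random choices. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $d-T$. By Chebyshev's inequality,

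$$\Pr\big(\|z^k\|\le3r\text{ and }|u_j^Tz^k|\ge\gamma/2\big)\le\frac{36r^2}{\gamma^2(d-T)}.$$

For large $d$, with probability at least $2/3$ none of these events occurs. In that case $\varphi=\varphi_k$ near $z^k$ for every $k$, by (c) or because both vanish there. The simulated run then equals the true run, and the claim applies to its output. □

THEOREM 2.6. *There is an absolute constant $\theta\in(0,1/25]$ with the following property. Let $h$ satisfy AH.1 and depend only on $\|u\|$. Let $\epsilon,\delta\in(0,\theta]$, $\sigma\in[0,\theta]$ and*

$$Z:=\min\Big\{1+\Lambda(\theta^2\epsilon^{-2}),\ \frac\theta{\sigma\epsilon},\ \frac\theta\delta\Big\}. \tag{2.17}$$

*Then the complexity of finding an $(\epsilon,\delta)$-critical point under AF.1, AF.2, AH.2 and AJ.1 is at least $\theta Z\epsilon^{-2}$. The instances that show this satisfy*

$$c(x_0)=0\quad\text{and}\quad\|g(x_0)\|+\|J(x_0)\|=\mathcal O\big(\epsilon+1/(\epsilon Z)\big). \tag{2.18}$$

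*Proof.* We construct instances whose Lipschitz constants and initial derivatives are bounded by an absolute constant $C_0\ge1$. We do so under the conditions

$$R:=\frac1{200\epsilon}\ge1,\qquad\sigma\le1,\qquad Y:=Z-1\le\min\{\Lambda(R^2),R/\sigma\},\qquad\delta Z\le\frac1{25}. \tag{2.19}$$

This suffices. Indeed, for $\theta\le1/(200C_0^2)$ the number $Z$ in (2.17) satisfies (2.19) with $(C_0\epsilon,C_0\sigma)$ in place of $(\epsilon,\sigma)$. The substitution $x\mapsto x/C_0$ then restores both the unit constants and the parameters $(\epsilon,\sigma)$.

The instance will have a clock variable $t$, along which $\Phi$ decreases slowly while the multiplier rises from $0$ to $Y$. The chain function is placed inside $c$, where this multiplier amplifies it.

*A smooth profile.* Put $\lambda=\min\{1,R/Y\}$, with $\lambda=1$ if $Y=0$, and put $\nu=1/(20Z)$. Then

$$\lambda\ge\sigma,\qquad1\le\lambda Z\le2R,\qquad\delta+\lambda\epsilon\le\nu. \tag{2.20}$$

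The Moreau envelope $\tilde h(b)=\min_w\{h(b-\lambda w)+\|w\|^2/2\}$ has a $\lambda^{-2}$-Lipschitz gradient, and $y\in\partial h(u)$ if and only if $y=\nabla\tilde h(u+\lambda^2y)$. Write $\tilde h(b)=H(\|b\|)$, where $H\ge0$ is even and convex on $\mathbb R$ and $H(0)=0$.

A finite supremum in (2.2) is attained, by closedness. So there is $\bar y\in\partial h(\bar u)$ with $\|\bar y\|\ge Y$, $h(\bar u)\le R^2$ and $\|\bar u\|\le R^2$. By symmetry, $\bar u$ and $\bar y$ may be taken to be nonnegative multiples of the first coordinate vector $e_1$.

At $\bar b=\|\bar u\|+\lambda^2Y$ we have $H'(\bar b)\ge Y$. Otherwise the point $(\bar b-\lambda^2H'(\bar b))e_1$ would lie beyond $\bar u$ and have a smaller subgradient, contradicting monotonicity. Also $H(\bar b)\le h(\bar u)+\lambda^2Y^2/2$. By continuity, some $b_*\in[0,\bar b]$ satisfies

$$H'(b_*)=Y,\qquad b_*\le2R^2,\qquad H(b_*)\le2R^2.$$

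*A curve with bounded second derivatives.* The curvature of $H$ may be very large, and we absorb it in an auxiliary variable. For $a>0$ let

$$S(a,v)=\int_0^v(a-|r|)_+\,dr.$$

Its partial derivatives $\partial_vS=(a-|v|)_+$ and $\partial_aS=\operatorname{sign}(v)\min\{|v|,a\}$ are Lipschitz. For $b\in[0,b_*]$ define

$$p=H'(b),\qquad\omega=\frac{Rp}{1+p},\qquad\beta=b+S(R,\omega),\qquad e=H(b)+\frac{\omega^2}2,$$

and

$$\tau=\frac{\beta+e}{R^2}=\frac{b+H(b)}{R^2}+\frac\omega R.$$

The map $b\mapsto\tau$ is increasing and bi-Lipschitz onto an interval $[0,\tau_*]$ with $\tau_*\le5$. As a function of $\tau$, $\omega$ is $R$-Lipschitz. From $\omega=p(R-\omega)$ we get $de=p\,d\beta$, whence

$$\frac{d\beta}{d\tau}=R(R-\omega),\qquad\frac{de}{d\tau}=R\omega. \tag{2.21}$$

Now let

$$a(t)=R^{-1}+(R-R^{-1})\zeta(t/R),\qquad\tau(t)=\tau_*\zeta(t/R-1),$$

and let $B(t)$ and $E(t)$ be the values of $\beta$ and $e$ at $\tau(t)$. We have $0\le a'\le2$, $a''=\mathcal O(R^{-1})$, $0\le R\tau'\le10$ and $\tau''=\mathcal O(R^{-2})$. By (2.21) and $|\partial_aS|\le R$, the functions $B$, $E$ and $S(a(t),v)$ have Lipschitz gradients with absolute constants.

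Finally, define $\chi$ by $\chi(0)=0$ and $\chi'(t)=-(1-\zeta(t/R-2))/(6R)$. Then $\chi\ge-1/2$, and $\chi'(t)<-33\epsilon$ for $t\le2R$.

*The instance.* Take $q$ and $\varphi$ from Lemma 2.5, with

$$\gamma=4\epsilon/Z,\qquad T=\lfloor\nu/(12\gamma^2)\rfloor=\lfloor Z/(3840\epsilon^2)\rfloor,$$

so that $|\varphi|\le\nu$. For $x=(t,v,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^d$ set

$$\begin{aligned}f(x)&=\tfrac12v^2+\tfrac12\|w\|^2-E(t)+\chi(t)+\varphi(z)+q(z),\\c(x)&=\big(B(t)-S(a(t),v)+\varphi(z)-3\nu\big)e_1-\lambda w.\end{aligned} \tag{2.22}$$

The derivatives are Lipschitz with absolute constants, and the block $-\lambda I$ of $J$ gives AJ.1.

Let $x_0=(0,0,w_0,0)$ with $w_0=(\varphi(0)-3\nu)e_1/\lambda$. Then $c(x_0)=0$, $\|w_0\|\le1/(5\lambda Z)$ and $\Phi(x_0)\le0.07$. The initial derivatives have norm $\mathcal O(\epsilon+\lambda+1/(\lambda Z))$. This is $\mathcal O(1)$, and it also gives (2.18).

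To bound $\Phi$ below, minimize over $w$. Writing $S$ for $S(a(t),v)$, we get

$$\Phi(x)\ge\Big[H(B-S+\varphi-3\nu)+\tfrac12v^2-E\Big]-\tfrac12-\nu.$$

For $t\le R$ we have $E=0$, and the bracket is nonnegative. For $t\ge R$, let $b$, $p$ and $\omega$ correspond to $\tau(t)$. The tangent to $H$ at $b$ shows that the bracket is at least

$$\big(\tfrac12v^2-pS(R,v)\big)-\big(\tfrac12\omega^2-pS(R,\omega)\big)-4\nu p.$$

The derivative $v-p(R-|v|)_+$ of the first term has the sign of $v-\omega$. So the bracket is at least $-4\nu Y$. Hence $\Phi\ge-0.7$, and AH.2 holds.

*Conditions at a critical point.* Let $(x,u,y)$ satisfy (2.1), and put $\eta=e_1^Ty$. The $w$-component of (2.1) gives $\|w-\lambda y\|\le\epsilon$. Therefore

$$y=\nabla\tilde h\big((B-S+\varphi-3\nu)e_1+\xi\big),\qquad\xi=u-c(x)+\lambda(\lambda y-w), \tag{2.23}$$

and $\|\xi\|\le\nu$ by (2.20). If $\eta>0$, the argument of $\nabla\tilde h$ has a positive first component. Its norm is then at most $B-S+\varphi-3\nu+2\|\xi\|\le B-S$. Thus

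$$\eta>0\quad\Longrightarrow\quad\eta\le H'(B-S). \tag{2.24}$$

Also $5\nu/\lambda^2\le Z/4$, so the Lipschitz continuity of $\nabla\tilde h$ gives

$$|\eta-H'(B-S)|\le Z/2. \tag{2.25}$$

The $v$-component of (2.1) is

$$|N|\le\epsilon,\quad\text{where}\quad N:=\eta(a(t)-|v|)_+-v. \tag{2.26}$$

We distinguish three ranges of $t$.

Suppose that $t\le R$. The $t$-component of $g+J^Ty$ is $\chi'-\eta a'\partial_aS$, and its second term can be positive only if $\eta v<0$. In that case (2.26) gives $|v|\le\epsilon\le a/2$ and $|\eta|a/2\le\epsilon$. So $|\eta v|\le\epsilon$, and the second term is at most $2\epsilon$. The $t$-component is therefore below $-31\epsilon$, a contradiction.

Suppose that $R\le t\le2R$. By (2.21), the $t$-component is

$$\chi'+R\tau'\,[\eta(R-\omega)-\omega].$$

We show that the bracket is at most $2\epsilon$. If it is positive, then $\eta>p\ge0$. By (2.24), $B-S>b$, that is, $S(R,v)<S(R,\omega)$, and so $v<\omega$. If $v\ge0$, the bracket is at most $N\le\epsilon$. If $v<0$, then (2.26) gives $|v|\le\epsilon$ and $\eta R\le2\epsilon$. The $t$-component is thus below $-13\epsilon$, again a contradiction.

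Hence $t>2R$, where $b=b_*$, $p=Y$ and $R-\omega=R/Z$. We claim that $|\eta-Y|\le Z/2$.

- If $v\ge\omega$, then $B-S\le b_*$, and (2.25) gives $\eta\le Y+Z/2$. Suppose that $\eta<\eta_-:=Y-Z/2$. Since $\eta_->-1$, the function $\eta_-(R-v)_+-v$ is decreasing. So $N\le\eta_-(R-\omega)-\omega=-R/2$, contrary to (2.26).
- If $v\le\omega$, then (2.25) gives $\eta\ge Y-Z/2$. Suppose that $\eta>\eta_+:=Y+Z/2$. For $v\ge0$ we get $N\ge\eta_+(R-\omega)-\omega=R/2$. For $v<0$ we get $N\ge\frac12(R-|v|)_++|v|\ge R/2$. Both contradict (2.26).

Consequently $1+\eta\in[Z/2,2Z]$, and the $z$-component of (2.1) gives

$$\|\nabla q(z)+(1+\eta)\nabla\varphi(z)\|\le\epsilon=Z\gamma/4.$$

So (2.16) fails at every $(\epsilon,\delta)$-critical point. An evaluation of (2.22) can be simulated with one evaluation of $\varphi$ and $\nabla\varphi$. By Lemma 2.5, an algorithm using fewer than $T$ evaluations fails with probability at least $2/3$ on some instance. Reducing $\theta$ if necessary completes the proof. □

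Theorems 2.2 and 2.4 match the three terms of (2.17). Thus, for $h$ a function of the norm, small $\epsilon$ and $\sigma$, and $\epsilon^2/\rho^2\le\delta\le\sigma^2$, the complexity is

$$\epsilon^{-2}\min\Big\{1+\Lambda(\epsilon^{-2}),\ \frac1{\sigma\epsilon},\ \frac1\delta\Big\},$$

up to absolute factors outside the minimum and inside $\Lambda$. Without regularity we obtain the following.

COROLLARY 2.7. *Let $h$ satisfy AH.1 and depend only on $\|u\|$. Consider the complexity of finding an $(\epsilon,\epsilon^2)$-critical point under AF.1, AF.2 and AH.2, as $\epsilon\to0$. It is $\mathcal O(\epsilon^{-2})$ if and only if $h$ is finite and globally Lipschitz. It is $\Theta(\epsilon^{-4+2/\alpha})$ for $h=\|\cdot\|^\alpha$ with $\alpha\ge1$. It is $\Theta(\epsilon^{-3})$ for the opposite-Huber function, which equals $\|u\|$ for $\|u\|\le1$ and $(1+\|u\|^2)/2$ otherwise.*

*Proof.* Apply Theorems 2.2 and 2.6 with $\sigma=0$. The function $\Lambda$ is bounded exactly when $h$ is finite and globally Lipschitz. For $t\ge1$, it equals $\alpha t^{1-1/\alpha}$ and $\sqrt{2t-1}$ in the two examples. □

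## 3. The problem-evaluation complexity of problem (1.2).

From now on $h$ is the indicator function of $\{0\}$, so $\Lambda\equiv\infty$. We keep AF.1 and AF.2, and assume AJ.1 only where stated. The two boundedness assumptions to be compared are

**AB.1** $f(x)\ge f(x_0)-1$ whenever $c(x)=0$;

**AB.2** $f(x)\ge f(x_0)-1$ for all $x\in\mathbb R^n$.

Condition (2.1) now defines an *$(\epsilon,\delta)$-KKT point*:

$$\|g(x)+J(x)^Ty\|\le\epsilon\ \text{ for some }y,\qquad\|c(x)\|\le\delta. \tag{3.1}$$

### 3.1. Regular constraints.

If $\hat h\ge0$ is a convex penalty with $\hat h(0)=0$, every multiplier $y\in\partial\hat h(c(x))$ satisfies

$$y^Tc(x)\ge0. \tag{3.2}$$

Algorithm 2.2 instead aims at $c(x)=-\mu y$. The next theorem shows that giving up (3.2) is necessary.

THEOREM 3.1. *Let $0<\epsilon\le\sigma\le\theta$ and $\sigma\epsilon\le\delta\le\sigma^2$. Under AF.1, AF.2, AJ.1, AB.1 and $c(x_0)=0$, the complexity of finding an $(\epsilon,\delta)$-KKT point is $\Theta(\delta^{-1}\epsilon^{-2})$. In particular, it is $\Theta(\epsilon^{-3})$ when $\delta=\epsilon\le\sigma^2$.*

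*If the multiplier in (3.1) must also satisfy (3.2), the complexity is $\Omega(\sigma^{-1}\epsilon^{-3})$ for every $\delta$ in this range. Both lower bounds hold with $m=1$.*

*Proof.* AB.1 and $c(x_0)=0$ amount to AH.2. The first assertion therefore follows from Theorems 2.4 and 2.6.

For the second, take the instances of Theorem 2.6 with $m=1$ and feasibility tolerance $\sigma\epsilon$, so that $Z=\theta/(\sigma\epsilon)\ge4$. That proof uses the feasibility tolerance only to derive (2.24) and (2.25). We derive them instead from (3.2) and $|c(x)|\le\sigma^2$, in the notation of that proof.

If $\eta=y>0$, then $c(x)\ge0$. The scalar $\xi$ in (2.23) is then at most $\nu$, and monotonicity of $H'$ gives (2.24). In all cases $|\xi|\le\nu+\lambda^2$, so $|\eta-H'(B-S)|\le Z/4+1\le Z/2$. □

### 3.2. Problems without a constraint qualification.

In general, (3.1) may have no solution. Following the usual three-way classification of outcomes (see [7]), we call $x$ *$\sigma$-singular* if there are $u$ and a unit vector $y$ with

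$$y^Tu=\|u\|,\qquad\|J(x)^Ty\|<\sigma,\qquad\|c(x)-u\|\le\sigma^2. \tag{3.3}$$

For $u\ne0$, this is an approximate infeasible critical point of $\|c\|$. For $u=0$, it is an approximate Fritz John point with zero weight on the objective. There are no $\sigma$-singular points under AJ.1.

We first need a restoration procedure that does not travel far.

LEMMA 3.2. *Let AF.1 hold, let $\hat x\in\mathbb R^n$, and let $\sigma,\eta\in(0,1)$. There is a procedure that either finds a $\sigma$-singular point in $\mathcal O(1+\|c(\hat x)\|/\sigma^2)$ evaluations, or returns $\tilde x$ with $\|c(\tilde x)\|\le\eta$ after $\mathcal O(1+\log(1/\eta))$ more. In the second case, both $\tilde x$ and some feasible point lie within $16\|c(\hat x)\|/\sigma$ of $\hat x$.*

*Proof.* If $\|c(\hat x)\|\le\sigma^2/8$, put $x=\hat x$. Otherwise apply Algorithm 2.1 to $\|c\|$ from $\hat x$, with $\rho=1$, tolerance $\sigma/2$ and $D=8\|c(\hat x)\|/\sigma+\sigma/2$. A forced stop would make $\|c\|$ negative, so the output $x$ satisfies (2.5). If $w\ne0$, then $x$ is $\sigma$-singular. If $w=0$, then $\|c(x)\|\le\sigma^2/8$.

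If now $\|J(x)^Ty\|<\sigma$ for some unit $y$, then (3.3) holds with $u=0$. Otherwise $J$ has full row rank and $\|J^\dagger\|\le2/\sigma$ within distance $\sigma/2$ of $x$. In that ball, a Gauss–Newton step $-J^\dagger c$ has length at most $2\|c\|/\sigma$ and leaves a residual of at most $2\|c\|^2/\sigma^2\le\|c\|/4$. By induction, these steps have total length at most $8\|c(x)\|/(3\sigma)\le\sigma/3$, and they converge to a feasible point. We stop once the residual is at most $\eta$.

This proves the distance bound when Algorithm 2.1 was not called. When it was, the total distance is at most

$$D+\frac\sigma8+\frac\sigma3\le\frac{8\|c(\hat x)\|}\sigma+\sigma\le\frac{16\|c(\hat x)\|}\sigma.\qquad\square$$

> **Algorithm 3.1: An exact penalty algorithm for (1.2) under AB.1.**
>
> **Step 0: Initialization.** Given $x_0$ and $\epsilon,\sigma\in(0,1)$, set $\Delta=1$ if $c(x_0)=0$ and $\Delta=256/\sigma^2$ otherwise. Set $D=12\Delta/\epsilon$ and $\rho=32D/\sigma$.
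>
> **Step 1: Restoration.** If $c(x_0)=0$, set $x_1=x_0$. Otherwise apply Lemma 3.2 at $x_0$ with $\eta=\Delta/\rho$. Stop if a singular point is found, and set $x_1=\tilde x$ if not.
>
> **Step 2: Penalty minimization.** Apply Algorithm 2.1 to $f+\rho\|c\|$ from $x_1$, with parameters $\epsilon$ and $D$. After a normal stop, return its output.
>
> **Step 3: Detection of degeneracy.** After a forced stop, apply Lemma 3.2 at the output and return the singular point found.

THEOREM 3.3. *There is an absolute constant $\theta'>0$ such that the following holds for $0<\epsilon\le\sigma\le\theta'$. Under AF.1 and AF.2, the complexity of finding either an $(\epsilon,\sigma\epsilon)$-KKT point or a $\sigma$-singular point is*

(i) *$\Theta(\sigma^{-1}\epsilon^{-3})$ under AB.1 and $c(x_0)=0$;*

(ii) *$\Theta(\sigma^{-5}\epsilon^{-3})$ under AB.1;*

(iii) *$\Theta(\sigma^{-4}\epsilon^{-2})$ under AB.2.*

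*The lower bounds hold for problems with at most two constraints that satisfy AJ.1.*

*Proof. Upper bounds in* (i) *and* (ii). Apply Algorithm 3.1, and put $f_{\rm low}=f(x_0)-1$. Either $x_1=x_0$ or $\|x_1-x_0\|\le16/\sigma$. In both cases, the choice of $\Delta$ ensures that

$$f(x_1)\le f_{\rm low}+\Delta,\qquad\|g(x_1)\|\le\Delta,\qquad\rho\|c(x_1)\|\le\Delta.$$

Let $x$ be the output of Step 2. Suppose that the stop is normal, and take $w$ and $y$ from (2.5). If $w=0$, then $x$ is an $(\epsilon,\sigma\epsilon)$-KKT point. If $w\ne0$, then $y=\rho w/\|w\|$ and $\|J(x)^Ty\|\le\Delta+D+2<\rho\sigma$. So $x$ is $\sigma$-singular.

Suppose that the stop is forced. By (2.4),

$$f(x)+\rho\|c(x)\|\le f_{\rm low}+2\Delta-3\Delta<f_{\rm low}. \tag{3.4}$$

Moreover, $\|x-x_1\|\le D$ and

$$\rho\|c(x)\|\le\Delta+f(x_1)-f(x)\le\Delta+\Delta D+D^2/2\le D^2.$$

If Step 3 found no singular point, there would be a feasible $x'$ at distance $d\le16\|c(x)\|/\sigma\le D/2$ from $x$. Then

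$$f(x')\le f(x)+(\Delta+D+d/2)d\le f(x)+2Dd\le f(x)+\rho\|c(x)\|,$$

and (3.4) would contradict AB.1.

Step 2 takes $\mathcal O(\rho D/\epsilon)=\mathcal O(\Delta^2\sigma^{-1}\epsilon^{-3})$ evaluations. This dominates the $\mathcal O(\sigma^{-2}+\log(\rho/\Delta))$ evaluations of Step 1 and the $\mathcal O(D/\sigma)$ of Step 3.

*Upper bound in* (iii). Apply Algorithm 2.1 to $f+\rho\|c\|$ from $x_0$, with $\rho=16/\sigma^2$ and $D=12\rho/\epsilon$. The penalty function can decrease by at most $1+\rho$, so the stop is normal. At the output, AF.1 and AB.2 give $\|g(x)\|^2\le2(f(x)-f_{\rm low})\le4\rho$. Hence $\|J(x)^Ty\|\le2\sqrt\rho+\epsilon<\rho\sigma$, and the conclusion follows as above. The cost is $\mathcal O(\rho^2\epsilon^{-2})$.

*Lower bounds.* Under AJ.1 only KKT points can be returned, so the lower bound in (i) is contained in Theorem 3.1.

For (ii), put $K=1/(2\sigma)$. Let $(\tilde f,\tilde c,\tilde x_0)$ be an instance from Theorem 2.6 with $m=1$ and parameters

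$$\tilde\epsilon=\epsilon/K,\qquad\tilde\sigma=\sigma/K,\qquad\tilde\delta=\tilde\sigma\tilde\epsilon.$$

With one more scalar variable $\xi$, define

$$f(x,\xi)=K^2\tilde f(x/K)+\tfrac12\xi^2,\qquad c(x,\xi)=\big(K^2\tilde c(x/K),\ \sigma\xi-1\big),$$

and start at $(K\tilde x_0,0)$. Assumptions AF.1 and AJ.1 are immediate. By (2.18), the initial derivatives of $\tilde f$ and $\tilde c$ are $\mathcal O(\tilde\epsilon+\tilde\sigma)=\mathcal O(\sigma^2)$, so AF.2 holds for small $\sigma$.

At feasible points, the first term of $f$ is at most $K^2$ below its initial value, while $\xi^2/2=2K^2$. Thus AB.1 holds. An $(\epsilon,\sigma\epsilon)$-KKT point gives an $(\tilde\epsilon,\tilde\delta)$-KKT point $x/K$ of the original instance. Finding one therefore takes $\Omega(\tilde\sigma^{-1}\tilde\epsilon^{-3})=\Omega(\sigma^{-5}\epsilon^{-3})$ evaluations.

For (iii), apply Lemma 2.5 with $Z=0.4/\sigma^2$, $\gamma=4\epsilon/Z$ and $T=\lfloor1/(96\gamma^2)\rfloor$, so that $|\varphi|\le1/8$. Starting from the origin, consider

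$$f(\xi,z)=\tfrac12\xi^2+q(z),\qquad c(\xi,z)=\tfrac12-\sigma\xi+\varphi(z).$$

AB.2 and AJ.1 hold. If (3.1) holds with any $\delta\le1/8$, then $\sigma\xi\in[1/4,3/4]$ and $|\xi-\sigma y|\le\epsilon$. Hence $y\in[Z/2,2Z]$, and the $z$-component of (3.1) shows that (2.16) fails. So $T=\Omega(\sigma^{-4}\epsilon^{-2})$ evaluations are necessary. The unit constants are restored by scaling the variables, as in Theorem 2.6. □

The lower bound in (iii) is valid for every $\delta\le1/8$, and it has order $\epsilon^{-6}$ when $\sigma$ is proportional to $\epsilon$. It shows that the bounded-iterates assumption behind the $\mathcal O(\epsilon^{-5})$ bound of [3] is essential, whatever algorithm is used.

## 4. Discussion and conclusions.

The boundedness assumption questioned in [3] affects the order of the complexity. With Lipschitz derivatives and a finite optimal value alone, one uniformly regular constraint raises the cost of an $(\epsilon,\epsilon)$-KKT point from $\epsilon^{-2}$ to $\epsilon^{-3}$. For regular problems with a feasible start, the order $\epsilon^{-2}$ returns if the feasibility tolerance is held fixed, provided the sign condition (3.2) is abandoned. Faster growth of the penalty has its own price, which Corollary 2.7 quantifies.

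Our lower bounds concern instances whose dimension depends on the tolerances. They remain valid if an evaluation reveals $f$ and $c$ in an arbitrarily small neighborhood, because Lemma 2.5 uses only the local agreement of $\varphi$ and $\varphi_k$. They apply to the unscaled tests (2.1) and (3.1). We do not claim them for KKT residuals divided by the multiplier norm, as in [4], nor for the unit trust-region measure of [3] with a general $h$.

Two questions remain open. First, Theorems 2.2 and 2.4 hold for every $h$ satisfying AH.1, including the indicators that model inequality and conic constraints, but Theorem 2.6 requires $h$ to be a function of the norm. Second, we have not determined the complexity under AB.1 when $\delta>\sigma^2$. For a feasible start and $\delta=\sigma=\epsilon$, our bounds place it between $\epsilon^{-3}$ and $\epsilon^{-4}$.

## REFERENCES

[1] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models*, SIAM J. Optim., 26 (2016), pp. 951–967.

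[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points* I, Math. Program., 184 (2020), pp. 71–120.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of finding first-order critical points in constrained nonlinear optimization*, Math. Program., 144 (2014), pp. 93–106; corrigendum, 161 (2017), pp. 611–626.

[5] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019), pp. 503–558.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[7] F. Facchinei, V. Kungurtsev, L. Lampariello, and G. Scutari, *Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity*, Math. Oper. Res., 46 (2021), pp. 595–627.

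[8] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, 1987.

[9] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134, 2026.

[10] H. Hamaguchi, N. Marumo, and A. Takeda, *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, arXiv:2612.32206, 2026.

[11] B. Polyak and A. Tremba, *Solving underdetermined nonlinear equations by Newton-like method*, arXiv:1703.07810, 2017.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] L. Stella, A. Themelis, and P. Patrinos, *Forward-backward quasi-Newton methods for nonsmooth optimization problems*, Comput. Optim. Appl., 67 (2017), pp. 443–487.

[14] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., 11 (1998), pp. 253–275.

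[15] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

[16] S. Zuo, Q. Lin, W. Liu, and Y. Xu, *First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization*, arXiv:2611.19887, 2026.
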